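# The sample autocorrelation function and the testability of asymptotically almost negative association

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

It has been proposed that the assumption of asymptotically almost negative association (AANA, for short) be checked with the sample autocorrelation function. This paper asks whether that check, or any other, can work. Consider centred, identically distributed AANA variables with $r$th absolute moment at most one, whose dependence coefficients have averages $O(n^{-1/2})$. For $2\le r<4$, the largest expected positive part of the lag-one sample autocovariance has exact order $n^{-2(r-1)/(3r)}$. Under finite variance this is $n^{-1/3}$, and no band of width $O(n^{-1/2})$ is valid. The order $n^{-1/2}$ returns for $r>4$. Given a bound on the coefficients that tends to zero, we construct another test. It has finite-sample level for all identically distributed AANA sequences obeying the bound, and it is consistent against every stationary ergodic sequence that is not AANA. Without such a bound, no consistent test exists.

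**KEYWORDS** AANA sequences; sample autocorrelation; optimal rate; consistent test; ergodic decomposition

## 1. Introduction

Before a limit theorem for dependent data is applied, its dependence assumption should be examined. Let $X_1,\ldots,X_n$ have common distribution function $F$, empirical distribution function $F_n$ and sample mean $\bar X_n$. The usual tool is the sample autocorrelation function (ACF, for short),

$$\hat\rho_n(k)=\frac{\hat\gamma_n(k)}{\hat\gamma_n(0)},\qquad \hat\gamma_n(k)=\frac1n\sum_{i=1}^{n-k}(X_i-\bar X_n)(X_{i+k}-\bar X_n),\tag{1}$$

which is compared with a band $\pm z/\sqrt n$.

For independent data and linear processes, this practice rests on Bartlett (1946). Anderson and Walker (1964) showed that finite variance suffices there for the rate $n^{-1/2}$. Outside that setting, Romano and Thombs (1996) showed that the customary band can have the wrong width, and Davis and Mikosch (1998) found slower rates for heavy-tailed processes whose large values cluster. Our concern is the following relaxation, due to Chandra and Ghosal (1996), of the negative association (NA, for short) of Joag-Dev and Proschan (1983).

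**Definition 1.1:** A sequence $\{X_n,n\ge1\}$ is AANA with coefficients $q(n)\ge0$ if $q(n)\to0$ and

$$\mathrm{Cov}[f(X_n),g(X_{n+1},\ldots,X_{n+k})]\le q(n)\{\mathrm{Var}f(X_n)\,\mathrm{Var}\,g(X_{n+1},\ldots,X_{n+k})\}^{1/2}\tag{2}$$

whenever $n,k\ge1$ and $f,g$ are coordinatewise nondecreasing Borel functions with finite variances.

Their example is

$$X_n=(1+\theta_n^2)^{-1/2}(Y_n+\theta_nY_{n+1}),\tag{3}$$

where the $Y_n$ are independent $N(0,1)$ variables and $0<\theta_n\to0$.

Wu et al. (2025) studied kernel estimators of the distribution, density and hazard rate under AANA, and simulated from (3). They adopted the assumption for a series of stock returns on the evidence of an ACF plot, and concluded that AANA can be tested through the sample ACF. This raises two questions. How large can the sample ACF of an AANA sequence be? Can AANA be tested from one sample path at all?

To our knowledge, neither question has been studied. Denuit and Scaillet (2004) test quadrant dependence from replicated vectors. Nobel (2006) and Ryabko (2012) give general conditions for testing families of stationary ergodic processes, the latter on finite alphabets and in terms of ergodic decompositions. However, AANA sequences need not be stationary, and stationary ones need not be ergodic. Moreover, (2) separates only one variable from its future, so it does not control the variance of (1); see Example 4.1.

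Section 2 lists the assumptions, and Section 3 answers both questions. Section 4 gives two examples and Section 5 concludes. The proofs are in the Appendix.

## 2. Basic assumptions

Write $x^+=\max(x,0)$, $x^-=(-x)^+$ and

$$\delta_n=\frac1{\sqrt n}+\frac1n\sum_{i=1}^nq(i).$$

**Assumptions:**

(A1) The sequence $\{X_i,i\ge1\}$ is identically distributed and AANA with coefficients $q(\cdot)$.

(A2) For a given $r\ge2$, $EX_1=0$ and $E|X_1|^r\le1$.

(A3) The coefficients are nonincreasing, and $\delta_n=O(n^{-1/2}+q(n))$.

**Remark 2.1:** Three comments are in order.

(C1) Assumption (A1) is the dependence assumption of Wu et al. (2025), and it implies $\delta_n\to0$. Stationarity always means strict stationarity. A stationary AANA sequence satisfies (2) with $q\equiv0$, as one sees by shifting $n$ to infinity.

(C2) Assumption (A2) is a moment condition and a normalization, since $\hat\rho_n(k)$ does not depend on location or scale.

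(C3) Assumption (A3) is used only in Theorem 3.2(ii). It holds for $q(n)=n^{-a}$ with any $a>0$.

## 3. Main results

Only positive autocorrelations count against AANA, so we first bound the positive part of (1).

**Theorem 3.1:** *Let (A1) and (A2) hold. There is a constant $C_r$, depending only on $r$, such that for $1\le k<n$ and $\delta_n\le1$,*

$$E\hat\gamma_n(k)^+\le C_r\times\begin{cases}\delta_n^{4(r-1)/(3r)},&2\le r<4,\\ \delta_n\log(e/\delta_n),&r=4,\\ \delta_n,&r>4.\end{cases}$$

*If $\mathrm{Var}X_1>0$, then $\hat\rho_n(k)^+$ is at most of the same order in probability.*

For $r<4$ this bound cannot be improved.

**Theorem 3.2:** *Let $2\le r<4$.*

(i) *For every $\varepsilon>0$ there is $c>0$ with the following property. For each large $n$, some stationary ergodic AANA sequence satisfies (A2), has $X_1$ independent of $X_2$, and obeys*

$$P\left(\hat\gamma_n(1)\ge c\,n^{-2(r-1)/(3r)}\right)\ge1-\varepsilon .$$

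(ii) *Under (A3), the supremum of $E\hat\gamma_n(1)^+$ over all sequences satisfying (A1) and (A2) has exact order $\delta_n^{4(r-1)/(3r)}$.*

**Remark 3.1:** The exponent can be understood as follows. Suppose the values $\pm p^{-1/r}$ each have probability about $p$. A high value is then followed by a low one about $np^2$ times. The number of high values fluctuates on the scale $\sqrt{np}$, and AANA permits a fluctuation of that size in the number of high-low pairs. When $p\asymp n^{-1/3}$ the two scales agree, and a fixed share of these pairs can disappear. This adds a multiple of $p^{2-2/r}$ to $\hat\gamma_n(1)$. The mechanism differs from the clustering in Davis and Mikosch (1998).

The slow rate also occurs for a single process.

**Theorem 3.3:** *Let $2\le r<4$ and $0<\epsilon_n\to0$. There are integers $n_j\to\infty$ and a stationary ergodic AANA sequence satisfying (A2), with $X_1$ independent of $X_2$, such that*

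$$P\left(\hat\rho_{n_j}(1)\ge\epsilon_{n_j}n_j^{-2(r-1)/(3r)}\right)\to1 .$$

**Remark 3.2:** Taking $\epsilon_n=1/\log(n+1)$ gives an AANA sequence with

$$\limsup_{n\to\infty}P(\hat\rho_n(1)>z/\sqrt n)=1\quad\text{for every }z.$$

No constant multiple of the usual band therefore gives a valid test.

Next, we construct a test that needs no moments. Let $\mathcal G$ consist of the finite unions of orthants $\{y\in\mathbb R^k:y_1>a_1,\ldots,y_k>a_k\}$ with rational corners, for all $k\ge1$. Enumerate $\mathbb Q\times\mathcal G$ as $(x_j,G_j)$, $j\ge1$. If $G_j$ is a union of $u$ orthants in $\mathbb R^k$, put $d_j=ku$ and

$$C_{n,j}=\frac1n\sum_{i=1}^{n-k}[F_n(x_j)-I(X_i\le x_j)]\,I\big((X_{i+1},\ldots,X_{i+k})\in G_j\big),$$

an empty sum being zero. The test statistic is

$$W_n=\sum_{j=1}^n\frac{C_{n,j}^+}{2^j(d_j+1)}.\tag{4}$$

**Theorem 3.4:** *Fix coefficients $q(n)\to0$ and $\alpha\in(0,1)$, and reject when $W_n>\delta_n/\alpha$.*

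(i) *Under (A1), the rejection probability is at most $\alpha$ for every $n$.*

(ii) *For every stationary ergodic sequence that is not AANA, almost surely the test rejects for all large $n$.*

(iii) *A stationary sequence is AANA if and only if almost every ergodic component is AANA and has the same marginal distribution as the sequence itself.*

**Remark 3.3:** If $\alpha$ is replaced by $\sqrt{\delta_n}$, the same proof shows that both error probabilities tend to zero. For stationary data one takes $q\equiv0$ by (C1), so no knowledge of the coefficients is needed. The critical value comes from Markov's inequality and is conservative.

Without stationarity, some bound on the coefficients is necessary. Note that (3) with constant $\theta_n\equiv\theta>0$ is stationary, ergodic and not AANA.

**Theorem 3.5:** *Let $\tau_n=\tau_n(X_1,\ldots,X_n)\in[0,1]$ be any tests such that $E\tau_n\to1$ under (3) with $\theta_n\equiv\theta$, for every $\theta\in(0,1)$. Then $\limsup_nE\tau_n=1$ for some AANA sequence of the form (3).*

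## 4. Examples

**Example 4.1:** Toss one fair coin, and set either $X_n=Y_n$ for all $n$ or $X_n=(Y_n-Y_{n+1})/\sqrt2$ for all $n$. Both components are Gaussian with nonpositive correlations, hence NA (Joag-Dev & Proschan, 1983). By Lemma A.1(ii), the mixture is AANA with $q\equiv0$. Its sample ACF at lag one converges to $0$ or to $-1/2$ according to the coin. Thus the sample ACF need not concentrate.

The mixture is not NA, because $I(X_1>0,X_2>0)$ and $I(X_4>0,X_5>0)$ have covariance $1/576$. So $q\equiv0$ is strictly weaker than NA, although Wu et al. (2025) identify the two. It is the negative counterpart of weak association in sequence (Rüschendorf, 2004).

**Example 4.2:** Let $X_i=\sigma_i s_i$ model returns. Here $\{\sigma_i\}$ is positive, stationary, ergodic and square integrable, and the $s_i$ are independent fair signs, independent of $\{\sigma_i\}$. All autocorrelations vanish, but

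$$\mathrm{Cov}(X_1^+,X_{1+k}^+)=\tfrac14\mathrm{Cov}(\sigma_1,\sigma_{1+k}).$$

Positive correlation of the absolute returns at any lag therefore excludes AANA. The sample ACF tends to zero at every lag, whereas the test of Theorem 3.4 eventually rejects.

## 5. Conclusion

The sample ACF with its usual band is not a test of AANA. It can reject AANA sequences with probability approaching one, and it does not reveal volatility clustering. The hypothesis can nevertheless be tested against all stationary ergodic alternatives once a vanishing bound on the coefficients is given, and it cannot be tested without one. We have not determined whether the logarithm is needed at $r=4$, or whether the lower bounds persist under full negative association.

## Appendix. Proofs of Theorems 3.1–3.5

Say that a finite or infinite sequence has property (N) if it satisfies (2) with $q\equiv0$. By truncation, (2) need only be checked for bounded functions.

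**Lemma A.1:**

(i) *Property (N) holds once it holds for $f=I(\cdot>x)$ with $x\in\mathbb Q$ and $g=I_G$ with $G\in\mathcal G$. It is preserved under weak convergence of finite-dimensional distributions.*

(ii) *It is preserved by interleaving independent sequences, each in its own order, and by mixing laws with the same one-dimensional marginals.*

(iii) *Adding an independent sequence with property (N) preserves (2), with the same coefficients.*

(iv) *If $\{U_t\}$ and $\{V_t\}$ are independent, centred, finite sequences and $\mathrm{Cov}(U_s,U_t)\le0$ for $s\ne t$, then $E(\sum U_tV_t)^2\le2\max_tEV_t^2\sum_tEU_t^2$.*

**Proof:** (i) By integration over level sets, it suffices to treat indicators of Borel upper sets. Such a set is approximated in measure from inside by a compact set $K$, and hence by the closed set $K+[0,\infty)^k$. Cover $K$ by finitely many orthants with rational corners within distance $\epsilon$ of $K$. Their union lies between that closed set and its $\epsilon$-neighbourhood. Letting $\epsilon\to0$ proves the first claim. The second follows because each $I_G$ is a bounded pointwise limit of continuous nondecreasing functions.

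(ii) Condition on the other sequences, or on the mixing variable. In both cases the conditional mean of $f$ is constant, so the covariance is the mean conditional covariance.

(iii) Condition on the added sequence. The mean conditional covariance is at most the right side of (2), by the Cauchy–Schwarz inequality. The covariance of the conditional means is nonpositive by (N).

(iv) Since $\mathrm{Var}\sum U_t\ge0$, we have $\sum_{s,t}|EU_sU_t|\le2\sum_tEU_t^2$. Now expand the square. ∎

The next bound is the usual second-moment recursion for AANA sums; compare Chandra and Ghosal (1996).

**Lemma A.2:** *Under (A1), if $\lambda$ is nondecreasing and $E\lambda(X_1)=0$, then for $1\le i\le j\le n$,*

$$\Big\|\sum_{t=i}^j\lambda(X_t)\Big\|_2\le n\delta_n\|\lambda(X_1)\|_2 .$$

**Proof:** Assume $\|\lambda(X_1)\|_2=1$, and call the left side $u_i$. By (2), $u_i^2\le(u_{i+1}+q(i))^2+1$. Backward induction gives $u_i\le\sqrt{j-i+1}+\sum_{t=i}^jq(t)$. ∎

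In particular, if $EX_1=0$, then expanding (1) gives

$$E\Big|\hat\gamma_n(k)-\frac1n\sum_{i=1}^{n-k}X_iX_{i+k}\Big|\le3\delta_n^2EX_1^2 .\tag{5}$$

The following lemma extends (2) to sums of products. It combines domination by an additive monotone function, as in Newman (1984), with a term-by-term convexity argument in the spirit of Shao (2000).

**Lemma A.3:** *Let (A1) hold and $1\le k<n$. Let $f\ge-a$ be nondecreasing with $Ef(X_1)=0$. Let $g\ge0$ be nondecreasing on $\mathbb R^k$, and write $g_i=g(X_{i+1},\ldots,X_{i+k})$. Suppose that raising the $j$th argument from $y$ to $y'$ raises $g$ by at most $\ell_j(y')-\ell_j(y)$, where $\ell_j$ is nondecreasing. Let $\sigma^2=\mathrm{Var}\sum_j\ell_j(X_1)<\infty$, and let $b<\infty$ bound both $\|f(X_i)g_i\|_2$ and $\|f(X_i)\|_2\|g_i\|_2$ for all $i$. Then*

$$E\Big(\frac1n\sum_{i=1}^{n-k}f(X_i)g_i\Big)^+\le(b+2a\sigma)\delta_n .$$

**Proof:** Put $\lambda=a\sum_j(\ell_j-E\ell_j(X_1))$ and $v=b+a\sigma$. We may assume $v>0$. Define

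$$D_i=f(X_i)g_iI(i\le n-k)+\lambda(X_i),\qquad T_i=\sum_{t=i}^nD_t .$$

Each $T_i$ is a nondecreasing function of $X_i,\ldots,X_n$. Indeed, raising $X_t$ does not lower $f(X_t)g_t$. It lowers $f(X_{t-j})g_{t-j}$ by at most $a$ times the increment of $\ell_j$, and $\lambda(X_t)$ covers all these losses.

Let $\varphi(t)=(t+\sqrt{t^2+s^2})/2$ with $s=v\sqrt n$. Then $t^+\le\varphi(t)$, $0\le\varphi'\le1$ and $0\le\varphi''\le1/(2s)$. Both $\varphi'(T_{i+1})$ and $g_i\varphi'(T_{i+1})$ are nondecreasing functions of the variables after $X_i$. Hence (2) gives $E[D_i\varphi'(T_{i+1})]\le vq(i)$. Since $\|D_i\|_2\le v$, Taylor's formula yields

$$E\varphi(T_i)\le E\varphi(T_{i+1})+vq(i)+v^2/(4s).$$

Summing, and using $\varphi(0)=s/2$, we obtain $ET_1^+\le vn\delta_n$. By Lemma A.2, subtracting $\sum\lambda(X_i)$ costs at most $a\sigma n\delta_n$. ∎

The lower bounds rest on the following construction.

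**Lemma A.4:** *Fix $\varepsilon\in(0,1/2]$. For all large even $m$ there are exchangeable pairs $(A_i,B_i)\in\{0,1\}^2$, $i\le m/2$, such that:*

(i) *$A_1$ and $B_1$ are independent, with means $p_A\sim p_B\sim c_\varepsilon m^{-1/3}$ for some $c_\varepsilon>0$;*

(ii) *with probability at least $1-\varepsilon$, $A_iB_i=0$ for every $i$;*

(iii) *$(A_1,-B_1,A_2,-B_2,\ldots)$ has property (N).*

**Proof:** *Step 1: construction.* Name the possible values of $(A_i,-B_i)$ as

$$\mathsf h=(1,0),\quad\mathsf l=(0,-1),\quad\mathsf c=(1,-1),\quad\mathsf o=(0,0).$$

Thus $\mathsf l\le\mathsf o\le\mathsf h$ and $\mathsf l\le\mathsf c\le\mathsf h$. Put

$$K=\lceil1008/\varepsilon\rceil,\qquad L=\lfloor(\varepsilon m/K^2)^{1/3}\rfloor,\qquad M=KL^2 .$$

Define $\nu$ by

$$m\nu=(M/2+2L)(M/2+\nu),\tag{6}$$

and let $\eta=2\nu/(L+1)$. Then $\eta\to\varepsilon/2$, so $\varepsilon/3\le\eta\le\varepsilon$ for large $m$.

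Let $P(N=0)=1-\eta$ and $P(N=j)=\eta/L$ for $1\le j\le L$, so that $EN=\nu$. Independently of $N$, take independent pairs $(a_u,b_u)$, $u\le M$. Each equals $(1,1)$ or $(0,0)$ with probability $1/3$ apiece, and $(1,0)$ or $(0,1)$ with probability $1/6$ apiece. Fill an urn of $m$ balls with

$$n_{\mathsf h}=2L-N+\sum a_u,\qquad n_{\mathsf l}=\sum b_u,\qquad n_{\mathsf c}=N$$

balls of the indicated types. The remaining $n_{\mathsf o}$ balls have type $\mathsf o$. Draw $m/2$ balls without replacement, and call the results $(A_i,-B_i)$.

We have $mp_A=M/2+2L$ and $mp_B=M/2+\nu$, so (6) gives (i). The event $N=0$ gives (ii).

*Step 2: reduction.* Let $g$ be a nondecreasing function of draws $2,\ldots,m/2$. Let $\mu_z$ be its conditional mean given that the first draw is $z$. We shall prove

$$\mu_{\mathsf h}\le\mu_{\mathsf o}\le E(g\mid B_1=1),\qquad\mu_{\mathsf c}\le\mu_{\mathsf l}.\tag{7}$$

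These inequalities give $\mathrm{Cov}(-B_1,g)\le0$ and $\mathrm{Cov}(A_1,g\mid B_1)\le0$. The latter remains true when $g$ also depends on $B_1$. As $A_1$ is independent of $B_1$, it follows that $\mathrm{Cov}(A_1,g)\le0$. Exchangeability then gives (iii).

Write $S=(n_{\mathsf h},n_{\mathsf l},n_{\mathsf c})$, with unit vectors $e_{\mathsf h},e_{\mathsf l},e_{\mathsf c}$ and with $e_{\mathsf o}=0$. Let $\Phi(s)$ be the mean of $g$ for draws from an urn of $m-1$ balls with counts $s$, the rest being of type $\mathsf o$. Replacing a ball by a larger one does not decrease $\Phi$. Moreover,

$$\mu_z=\bar\Phi+\frac{\Delta_z}{En_z},\qquad\text{where }\bar\Phi=E\Phi(S),\quad\Delta_z=E\big[n_z\{\Phi(S-e_z)-\bar\Phi\}\big].\tag{8}$$

*Step 3: increments of $\Phi$.* Every count vector below has total $o(m)$. For such $s$ with $s_{\mathsf h}\ge1$,

$$\Phi(s)-\Phi(s-e_{\mathsf h})\le3\{\Phi(s+e_{\mathsf h})-\Phi(s)\}.\tag{9}$$

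To see this, note that each difference is the effect of changing one marked ball from $\mathsf o$ to $\mathsf h$. It equals the probability of drawing that ball times the mean of a fixed nonnegative function of the composition of the other draws. Those draws come from $m-2$ balls, with counts $s-e_{\mathsf h}$ on the left and $s$ on the right. Let $w\ge3m/4$ be the number of $\mathsf o$'s in the first of these urns. For a composition containing $t\le m/2$ balls of type $\mathsf o$, the hypergeometric probability on the left is at most $\binom wt/\binom{w-1}t=w/(w-t)\le3$ times that on the right. This proves (9).

Let $S_j$ be $S$ with $N$ set equal to $j$, and let $S_j'=S_j-a_1e_{\mathsf h}-b_1e_{\mathsf l}$. Define

$$\omega_j=E[\Phi(S_j'+e_{\mathsf h})-\Phi(S_j'+e_{\mathsf l})],\qquad\omega=E\omega_N .$$

For $a,b\in\{0,1\}$, the value $\Phi(S_j'+ae_{\mathsf h}+be_{\mathsf l})$ lies between $\Phi(S_j'+e_{\mathsf l})$ and $\Phi(S_j'+e_{\mathsf h})$. Together with (9), this gives

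$$|E\Phi(S_j)-E\Phi(S_j')|\le\omega_j,\qquad|E\Phi(S_j-e_{\mathsf h})-E\Phi(S_j')|\le4\omega_j .$$

Also $\Phi(S_j'+e_{\mathsf l})\le\Phi(S_j'+e_{\mathsf c})=\Phi(S_{j+1}'+e_{\mathsf h})$, whence

$$0\le E\Phi(S_j')-E\Phi(S_{j+1}')\le\omega_j+\omega_{j+1}.$$

Since $P(N=j)\ge\eta/L$ for every $0\le j\le L$, these three bounds yield

$$|E\Phi(S_j-e_{\mathsf h})-\bar\Phi|\le7\sum_{i=0}^L\omega_i\le\frac{7L\omega}\eta\le\frac{M\omega}{48L}.\tag{10}$$

*Step 4: the first part of (7).* Put $\Phi_{ab}=E\Phi(S_N'+ae_{\mathsf h}+be_{\mathsf l})$. Then $\omega=\Phi_{10}-\Phi_{01}$ and $\bar\Phi=(\Phi_{11}+\Phi_{00})/3+(\Phi_{10}+\Phi_{01})/6$. Direct calculation gives

$$E[a_1\{\Phi(S-e_{\mathsf h})-\bar\Phi\}]=-\tfrac16(\Phi_{11}-\Phi_{01})-\tfrac1{12}\omega\le-\tfrac1{12}\omega,$$

$$E[b_1\{\Phi(S-e_{\mathsf l})-\bar\Phi\}]=\tfrac16(\Phi_{10}-\Phi_{11})+\tfrac1{12}\omega\ge\tfrac1{12}\omega .$$

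By (10), the part $2L-N$ of $n_{\mathsf h}$ contributes at most $M\omega/24$ to $\Delta_{\mathsf h}$. Since $S_j-e_{\mathsf c}=S_{j-1}-e_{\mathsf h}$, (10) also gives $|\Delta_{\mathsf c}|\le M\omega/48$. Therefore

$$\Delta_{\mathsf h}\le-M\omega/24,\qquad\Delta_{\mathsf l}+\Delta_{\mathsf c}\ge M\omega/24 .$$

Finally, $n_{\mathsf o}=m-2L-\sum(a_u+b_u)$, so $|\Delta_{\mathsf o}|=M|\Phi_{11}-\Phi_{00}|/3\le M\omega/3$. For large $m$ we have $En_{\mathsf h}\le M$, $E(n_{\mathsf l}+n_{\mathsf c})\le M$ and $En_{\mathsf o}\ge8M$. Thus (8) gives

$$\mu_{\mathsf h}\le\bar\Phi-\omega/24\le\mu_{\mathsf o}\le\bar\Phi+\omega/24\le E(g\mid B_1=1).$$

*Step 5: the second part of (7).* Let $a^*$ have the law of $a_1$ given $b_1=1$, and let $P(N^*=j)=jP(N=j)/\nu$. Take both independent of everything else. The function $H(j)=E\Phi(S_j'+a^*e_{\mathsf h})$ is nonincreasing, and

$$\mu_{\mathsf l}=EH(N),\qquad\mu_{\mathsf c}=E\Phi(S_{N^*}-e_{\mathsf c}).$$

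Given $b_1=1$, the mean of $\Phi(S_j-e_{\mathsf c})$ is at most $H(j)$, because $\mathsf l\le\mathsf c$. Given $b_1=0$, it is at most $H(j-1)$, because $S_j-e_{\mathsf c}=S_{j-1}'+(a_1-1)e_{\mathsf h}$. Hence $\mu_{\mathsf c}\le EH(N^*-1+b_1)$.

For $1\le j\le L$ we have $E(N\mid N\ge j)\ge\nu/\eta\ge2\nu$, and so

$$P(N^*-1+b_1\ge j)\ge\tfrac12P(N^*\ge j)\ge P(N\ge j).$$

It follows that $\mu_{\mathsf c}\le EH(N)=\mu_{\mathsf l}$. ∎

### A.1 Proof of Theorem 3.1

Define the bilinear form

$$\Gamma(u,v)=\frac1n\sum_{i=1}^{n-k}[u(X_i)-Eu(X_1)][v(X_{i+k})-Ev(X_1)].$$

For nondecreasing $\psi$ and $\chi$ with $0\le\chi\le1$, we claim that

$$\max\{E\Gamma(\psi,\chi)^+,\,E\Gamma(\chi,\psi)^+\}\le8\delta_n\|\psi(X_1)\|_2 .\tag{11}$$

Suppose first that $\psi\ge0$, and apply Lemma A.3 with $b=\|\psi(X_1)\|_2$ and $\ell_j=0$ for $j<k$. For the first form, take $f=\psi-E\psi$, $a=E\psi$ and $g(y)=\ell_k(y_k)=\chi(y_k)$. For the second, take $f=\chi-E\chi$, $a=1$ and $g(y)=\ell_k(y_k)=\psi(y_k)$. Lemma A.2 handles the centring of $g$, and we get (11) with constant $4$.

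If $\psi\le0$, apply this to $\{-X_i\}$, which also satisfies (A1), with the functions $-\psi(-x)$ and $1-\chi(-x)$. Splitting a general $\psi$ into these two cases proves (11).

Now put $\psi_0(x)=x$ and $\psi_j(x)=\mathrm{sgn}(x)(|x|-2^j)^+$ for $j\ge1$. Each $\chi_j=\psi_{j-1}-\psi_j$ is nondecreasing, and $|\chi_j|\le2^j$. By (A2),

$$\|\psi_j(X_1)\|_2\le2^{j(1-r/2)},\qquad E|\psi_j(X_1)|\le2^{j(1-r)}.$$

Bilinearity gives

$$\Gamma(\psi_0,\psi_0)=\sum_{j=1}^J[\Gamma(\chi_j,\psi_{j-1})+\Gamma(\psi_j,\chi_j)]+\Gamma(\psi_J,\psi_J).$$

To bound the last term, write $U_i=\psi_J(X_i)^+$ and $V_i=\psi_J(X_i)^-$. Dropping nonpositive terms,

$$\Gamma(\psi_J^+,\psi_J^+)\le\frac1n\sum U_iU_{i+k}+(EU_1)^2,\qquad-\Gamma(\psi_J^+,\psi_J^-)\le\frac1n\sum(U_iEV_1+V_{i+k}EU_1).$$

By (2), $EU_iU_{i+k}\le(EU_1)^2+q(i)EU_1^2$. The same bounds hold with $U$ and $V$ exchanged. Hence $E\Gamma(\psi_J,\psi_J)^+\le2(E|\psi_J(X_1)|)^2+\delta_n$.

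Combining this with (5) and (11), we obtain

$$E\hat\gamma_n(k)^+\le C_r\Big(\delta_n\sum_{j=0}^J2^{j(2-r/2)}+2^{-2J(r-1)}\Big).$$

The least $J\ge0$ with $2^J\ge\delta_n^{-2/(3r)}$ gives all three bounds.

Lastly, apply Lemma A.2 to $x$ and to truncations of $(x^+)^2$ and $-(x^-)^2$, each centred. This shows $\hat\gamma_n(0)\to\mathrm{Var}X_1$ in probability, and the statement about $\hat\rho_n(k)$ follows. ∎

### A.2 Proof of Theorem 3.2

(i) Fix $\varepsilon\le1/2$, and let $m$ be the least even integer with $m\ge n/\varepsilon$. Write $p=p_A\asymp n^{-1/3}$. Take two independent copies of the vector in Lemma A.4(iii), and alternate their pairs to form a vector $Z$ of length $2m$.

Let $Z'$ be independent of $Z$, with independent coordinates distributed as $-\mathrm{Bernoulli}(p_B)$ at odd places and as $\mathrm{Bernoulli}(p_A)$ at even places. Put $\xi_i=Z_i+Z_i'-(p_A-p_B)$. These variables are centred and identically distributed, with $E|\xi_i|^r\sim2p$. Any two neighbours are independent. By Lemma A.1, the block $\xi$ has property (N).

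Concatenate independent copies of this block. After each one, with probability $1/2$, insert one independent variable with the same marginal law. Take the stationary version, again denoted $\{\xi_i\}$. It is a function of an irreducible aperiodic finite Markov chain, which records the current block, its length and the position in it. It is therefore mixing. Conditioning on the block boundaries and using Lemma A.1(ii) shows that it has property (N). Neighbours remain independent.

With probability at least $1-\varepsilon$, the times $1,\ldots,n$ lie within the $2m$ places of one block. Condition on such a placement, and expand $\sum_{i<n}\xi_i\xi_{i+1}$ in the centred coordinates of $Z$ and $Z'$. Consider the products that involve $Z'$ or that join the two copies in $Z$. They form a bounded number of sums to which Lemma A.1(iv) applies. Their total is $O_P(p\sqrt n)=o_P(np^2)$.

What remains is a sum over the $n/2+O(1)$ complete pairs in the window:

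$$-\sum(A_i-p_A)(B_i-p_B)=-\sum A_iB_i+\sum(p_BA_i+p_AB_i-p_Ap_B).\tag{12}$$

The $A_i$ are nonpositively correlated, as are the $B_i$. By Chebyshev's inequality, the last sum is $(1+o_P(1))np^2/2$. By Lemma A.4(ii), $\sum A_iB_i=0$ with probability at least $1-2\varepsilon$.

In view of (5), the lag-one sample autocovariance of $\xi$ is at least $p^2/3$ with probability at least $1-3\varepsilon-o(1)$. Take $X_i=\xi_i/\|\xi_1\|_r$. Since $p^{2-2/r}\asymp n^{-2(r-1)/(3r)}$, part (i) follows after renaming $\varepsilon$.

(ii) The upper bound is Theorem 3.1. By (i) and (A3), the lower bound need only be proved when $q(n)\ge n^{-1/2}$.

Put $p=(q(n)/2)^{2/3}$, and let $\vartheta$ be a fair sign. Given $\vartheta$, take independent pairs $(A_i,B_i)$, $i\le\lceil n/2\rceil$, with

$$P(A_i=1\mid\vartheta)=p,\qquad P(B_i=1\mid A_i,\vartheta)=p(1+\vartheta A_i).$$

Let all later $A_i$ and $B_i$ be independent Bernoulli$(p)$ variables, and put $Z=(A_1,-B_1,A_2,-B_2,\ldots)$.

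Fix $i\le\lceil n/2\rceil$. If $g$ depends only on later pairs, then

$$\mathrm{Cov}(-B_i,g)=-p^2E(\vartheta g)\le p^2\sqrt{\mathrm{Var}\,g}.$$

Now let $g$ be nondecreasing in $-B_i$ and the later pairs, and let $g_b$ be its section at $B_i=b$. Raising $\vartheta$ makes the later pairs stochastically smaller, so $E(\vartheta g_1)\le0$. The event $A_i=B_i=0$ is independent of the later pairs, so $\mathrm{Var}\,g\ge(1-p)^2\mathrm{Var}\,g_0$. Therefore

$$\mathrm{Cov}(A_i,g)=p^2(1-p)E[\vartheta(g_1-g_0)]\le p^2\sqrt{\mathrm{Var}\,g}.$$

Thus $Z$ satisfies (2) with coefficient $2p^{3/2}=q(n)$ up to time $n$, and with coefficient zero afterwards. Form $\xi$ as in (i), with $p_A=p_B=p$. By Lemma A.1(iii) and the monotonicity of $q$, it satisfies (A1).

Expand $\sum_{i<n}\xi_i\xi_{i+1}$ as before. Lemma A.1(iv) handles the terms involving $Z'$, and the products $(B_i-p)(A_{i+1}-p)$ are orthogonal. These terms total $O_P(p\sqrt n)=o_P(np^2)$. In (12), the last sum is $(1+o_P(1))np^2/2$, and $\sum A_iB_i=0$ when $\vartheta=-1$. The centring error (5) is $O(p^4)$.

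The sample autocovariance of $\xi$ therefore exceeds $p^2/3$ with probability at least $1/2-o(1)$. After normalization, $E\hat\gamma_n(1)^+\ge cp^{2-2/r}$, which has the required order. ∎

### A.3 Proof of Theorem 3.3

Put $\beta=2(r-1)/(3r)<1/2$. We choose increasing $n_j$ inductively. Let $X^{(j)}$ be independent processes given by the construction for Theorem 3.2(i), with $\varepsilon=1/j$, $n=n_j$ and constant $c_j$. Put $R^{(j)}=\sum_{l\le j}2^{-l}X^{(l)}$.

The process $R^{(j-1)}$ is centred, has independent neighbours, and is a function of an irreducible aperiodic finite Markov chain. Its lag-one sample autocovariance is thus $O_P(n^{-1/2})$. By Lemma A.1(iv) and (5), the cross terms with $X^{(j)}$ are $O_P(n^{-1/2})$, uniformly in the choice of $X^{(j)}$. For $n_j$ large enough, with probability at least $1-2/j$, the value of $\hat\gamma_{n_j}(1)$ for $R^{(j)}$ is therefore at least

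$$4^{-j}c_jn_j^{-\beta}/2\ge j\epsilon_{n_j}n_j^{-\beta}.$$

Since $p\to0$ in the construction, we can also require $X^{(j)}$ to be constant on $\{1,\ldots,n_{j-1}\}$ with probability at least $1-2^{-j}$.

Let $X=\sum_j2^{-j}X^{(j)}$. The series converges almost surely and in $L^r$, and $X$ satisfies (A2). It has independent neighbours, and it has property (N) by Lemma A.1(i) and (iii). It is ergodic, being a factor of a product of mixing processes.

With probability at least $1-2^{-j}$, the difference $X-R^{(j)}$ is constant on $\{1,\ldots,n_j\}$, and then it does not affect (1). Also $P(\hat\gamma_{n_j}(0)>j)\le1/j$ by Markov's inequality. The probability in the theorem is thus at least $1-3/j-2^{-j}$. ∎

### A.4 Proof of Theorem 3.4

(i) Apply Lemma A.3 with $f=F(x_j)-I(\cdot\le x_j)$, $g=I_{G_j}$, $a=1$ and $b=1/2$. Let $\ell_t(y)$ count the corners of $G_j$ whose $t$th coordinate is less than $y$. Then $0\le\sum_t\ell_t\le d_j$, so $\sigma\le d_j/2$. By Lemma A.2, replacing $F(x_j)$ with $F_n(x_j)$ costs at most $\delta_n/2$. Hence

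$$EC_{n,j}^+\le(d_j+1)\delta_n,\qquad EW_n\le\delta_n,\tag{13}$$

and Markov's inequality gives the claim.

(ii) For any stationary sequence, the ergodic theorem shows that $C_{n,j}$ converges almost surely. The limit is the covariance of $I(X_1>x_j)$ and $I((X_2,\ldots,X_{k+1})\in G_j)$ under the ergodic component of the path. Since $|C_{n,j}|\le1$, it follows that $W_n\to W$ almost surely for some $W$. By (C1) and Lemma A.1(i), $W=0$ exactly when that component is AANA. Under the hypothesis of (ii), we thus have $W>0$, while $\delta_n\to0$.

(iii) If the sequence is AANA, then (13) and Fatou's lemma give $W=0$ almost surely. Almost every component is therefore AANA. Lemma A.2 gives $F_n(x)\to F(x)$ in $L^2$ for all rational $x$, so almost every component has marginal $F$. The converse follows from (C1) and Lemma A.1(ii). ∎

### A.5 Proof of Theorem 3.5

We use a diagonal argument of a kind familiar from impossibility results for processes; see, for example, Ryabko (2010).

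Suppose that $\theta_n=\theta\in(0,1)$ for all $n\ge n_0$. Then $(X_n)_{n\ge n_0}$ has the same law as in the stationary model. It also determines $(Y_n)_{n\ge n_0}$, through

$$Y_n=\sqrt{1+\theta^2}\sum_{t\ge0}(-\theta)^tX_{n+t}.$$

Given this tail, $(X_1,\ldots,X_{n_0-1})$ is an invertible affine image of $(Y_1,\ldots,Y_{n_0-1})$, and so it has a positive density. The law of the whole sequence is therefore equivalent to the stationary law. Consequently $E\tau_n\to1$ under it as well.

Start with $n_1=0$. Once $\theta_1,\ldots,\theta_{n_{j-1}}$ are fixed, where $j\ge2$, continue with the constant value $1/j$. Choose $n_j>n_{j-1}$ such that $E\tau_{n_j}\ge1-1/j$. Changing the coefficients after time $n_j$ does not alter this expectation. The resulting $\theta_n$ are positive and tend to zero, so (3) is AANA, and $\limsup_nE\tau_n=1$. ∎
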